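\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{When Shore and Johnson count states: integer growth exponents from conditional system independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized entropies are matched to a system through the growth of its number of states $W(N)$, and the growth exponent is usually treated as a continuous parameter. We consider interchangeable particles with finite, not necessarily product, state spaces, and require Shore--Johnson system independence to hold also conditionally on the state of shared particles. We prove that either $W\equiv1$, or $\log W(N)$ outgrows every power of $N$, or $\log W(N)=\binom Nk\log d+O(N^{k-1}\log N)$ with integers $k\ge1$ and $d\ge2$. All pairs $(k,d)$ occur, and no bound on the order of interactions is assumed. In the last case an extensive Uffink entropy has a Kolmogorov--Nagumo function asymptotically proportional to $(\log x)^{1/k}$, and counting states yields the Tsallis entropy of integer order $k$. If only the uniform distributions are required to be consistent, we still exclude non-integer exponents for systems determined by their three-particle states, and non-integer exponents below two for systems of any finite order.
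\end{abstract}

\maketitle

\section{Introduction}

Entropy entered statistical physics as the logarithm of a number of states. Information theory later described it by the Shannon--Khinchin (SK) axioms~\cite{shannon,khinchin}. Statistical inference, following Jaynes' maximum entropy principle (MEP)~\cite{jaynes}, described it by the axioms of Shore and Johnson (SJ)~\cite{shore}. Jizba and Korbel~\cite{jk20} rewrote the SK axioms in the Kolmogorov--Nagumo (KN) arithmetic $x\otimes_fy=f(f^{-1}(x)f^{-1}(y))$ and argued that both schemes then lead to the Uffink class~\cite{uffink}
\begin{equation}
S_q^f(P)\ =\ f\Big[\Big(\sum_ip_i^q\Big)^{1/(1-q)}\Big],
\label{eq:uffink}
\end{equation}
where $q>0$, $f$ is strictly increasing, and $q=1$ is understood as a limit.

The choice of $f$ is left to the system. On $W$ equally likely states the entropy equals $f(W)$, so extensivity ties $f$ to the number $W(N)$ of states of $N$ particles. This is the usual physical case for generalized entropies. Growth laws such as $N^\gamma$, $\exp(N^\gamma)$ and $N^{\gamma N}$ are sorted into universality classes with real exponents~\cite{hanel,kht,jensen}, and non-exponential growth is given as a reason for going beyond Shannon's entropy~\cite{jk19}. Ref.~\cite{jk20} ends by asking how far its axioms must be relaxed to cover super-exponential systems. A recent sequel~\cite{jk26} identifies consistency under projection to subsystems as the requirement appropriate to non-product state spaces.

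In these works the state spaces are given and the axioms select the entropy. However, the SJ axioms compare inference on a system with inference on its parts, so they also constrain the state spaces. This raises the question studied here: which growth laws, and hence which KN arithmetics, admit consistent inference at all?

We treat interchangeable particles with finite state spaces, and we impose system independence conditionally on the state of any particles that two subsystems share. Under these assumptions the continuum of exponents collapses. A nontrivial system whose $\log W(N)$ does not outgrow all powers has, to leading order in the logarithm, as many states as there are $d$-colorings of the $k$-element sets of particles. The conditional requirement is a real restriction, since it excludes rankings, for which $W(N)=N!$. We therefore also prove a partial result without it.

The closest earlier results concern exchangeable structures. For relations of order at most $r$ the entropy is $cN^r+o(N^r)$, but when $c=0$ it can grow at intermediate rates~\cite{hatami,afp}. Hatami and Norine~\cite{hatami} also bounded the entropy by $O(N\log N)$ for exchangeable graphs supported on a hereditary class of size $\exp(o(N^2))$. In linear algebra, the dimensions of a finitely generated FI-module are eventually polynomial~\cite{cefn}. Our main theorem is an asymptotic, nonlinear counterpart of that fact, with no finite generation assumed. Finally, Vigneaux~\cite{vigneaux} obtained the Tsallis--Havrda--Charv\'at (THC) entropy of every order $q>0$ from real-valued multinomial coefficients, and that of order $2$ by counting flags. He noted that a general combinatorial counterpart was missing. Within our setting, the orders obtained by counting are exactly the positive integers.

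Section~II introduces many-body systems and the probabilistic tools. Section~III states the axioms and proves the growth theorem. Section~IV draws the consequences for the Uffink class, and Section~V relaxes system independence. Section~VI lists what remains open.

\section{Many-body systems and exchangeable arrays}

A \emph{many-body system} assigns to every finite set $I$ of particles a finite set $\Omega_I$ of states, and to every injection $\alpha:I\to J$ a surjection $\alpha^*:\Omega_J\to\Omega_I$. We require $\mathrm{id}^*=\mathrm{id}$, $(\beta\alpha)^*=\alpha^*\beta^*$ and $|\Omega_\emptyset|=1$. For an inclusion, $\alpha^*$ restricts a state to a subsystem. For a bijection, it relabels the particles, which are thus labeled but interchangeable. We write $[N]=\{1,\dots,N\}$ and $W(N)=|\Omega_{[N]}|$. A state need not be determined by the states of its proper subsystems.

A \emph{consistent law} is a family of strictly positive distributions on the sets $\Omega_I$ that are carried to one another by the maps $\alpha^*$. By Kolmogorov's extension theorem it defines compatible random states $X_I$ for all finite $I\subset\mathbb N$. We call the law \emph{Markov} if $X_I$ and $X_J$ are always conditionally independent given $X_{I\cap J}$.

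We use the Aldous--Hoover representation in the form of Ref.~\cite[Theorem~7.22]{kallenberg}, which covers tuples of all lengths at once. For every consistent law there are independent variables $U_a$, uniform on $[0,1]$ and indexed by the finite sets $a\subset\mathbb N$, and measurable functions $\varphi_n$ such that almost surely
\begin{equation}
\alpha^*X_{\alpha([n])}\ =\ \varphi_n\big((U_{\alpha(a)})_{a\subset[n]}\big)
\label{eq:ah}
\end{equation}
for every injection $\alpha:[n]\to\mathbb N$.

For a Markov law, disjoint subsystems are independent. Hence $p=\PP(X_I=x\,|\,U_\emptyset)$ satisfies $\E p^2=(\E p)^2$ and is constant. We may therefore freeze $U_\emptyset$ at a typical value, and we omit it until Section~V.

All $\sigma$-fields are taken modulo null sets, and all functions are real. Permutations of $\mathbb N$ move finitely many points and act by permuting the $U_a$. Let $\cU_I=\sigma(U_a:a\subset I)$ and $\E_I=\E[\,\cdot\,|\,\cU_I]$. Let $R_e$ be the operator that integrates out the single variable $U_e$.

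We call a permutation-invariant $\sigma$-field $\cX$ \emph{admissible} if $\cX_I=\cX\cap\cU_I$ is finite for every finite $I$. In that case $V_I=L^2(\cX_I)$ is finite dimensional. The \emph{degree} of $\cX$ is the supremum of the sizes $|e|$ for which $R_e$ is not the identity on $L^2(\cX)$. It is $0$ if there is no such $e$, and then $\cX$ is trivial. Four facts will be needed.

\emph{i) Averaging.} For $g\in L^2$, the function $\E_Ig$ is an $L^2$ limit of averages of copies of $g$ under permutations fixing $I$ pointwise. Indeed, if $g$ is $\cU_J$-measurable, move $J\setminus I$ to pairwise disjoint sets. The copies are conditionally independent and identically distributed given $\cU_I$, so the law of large numbers applies. The general case follows by approximation.

Consequently, for admissible $\cX$ the operator $\E_I$ maps $L^2(\cX)$ onto $V_I$, and the union of the $V_I$ is dense in $L^2(\cX)$. Moreover, a function in $L^2(\cX)$ that is invariant under the above permutations belongs to $V_I$.

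\emph{ii) Markov laws are admissible.} Let $\cX$ be generated by the states of a Markov law. Let $g$ be a function of $X_J$ with $J\supset I$, and let $\tilde g$ be its copy with $J\setminus I$ moved outside $J$. Then
\begin{equation*}
\|\E_Ig\|^2\ =\ \E[g\tilde g]\ =\ \big\|\E[g\,|\,X_I]\big\|^2 ,
\end{equation*}
where the second equality is the Markov property. Since $X_I$ is $\cU_I$-measurable, $\E_Ig=\E[g\,|\,X_I]$. By density, $\cX_I=\sigma(X_I)$.

Accordingly, for any admissible $\cX$ we write $X_I$ for the realized atom of $\cX_I$, and $W(N)$ for the number of atoms of $\cX_{[N]}$.

\emph{iii) The box inequality}~\cite{gowers}. Put $e=[k]$ and $O=[2k]$. Let $g$ be bounded and $\cU_K$-measurable, where $K\cap O=e$. For $\omega\subset e$ let $g^\omega$ be the copy of $g$ in which each particle $i\in\omega$ is replaced by $k+i$. Set
\begin{equation*}
\Lambda(g)\ =\ \E\prod_{\omega\subset e}g^\omega .
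\end{equation*}
If $g_i$ is $\cU_{K\setminus\{i\}}$-measurable and $|g_i|\le1$, then
\begin{equation*}
\big|\E[g\,g_1\cdots g_k]\big|^{2^k}\ \le\ \Lambda(g).
\end{equation*}
To see this, apply the Cauchy--Schwarz inequality $k$ times. At step $i$, condition on all variables whose index omits particle $i$. This removes $g_i$ and its copies, and duplicates particle $i$ in the remaining factors.

The products $g_1\cdots g_k$ span a dense subspace of the functions of the variables $U_a$ with $a\subset K$, $a\not\supset e$. Hence, if $g$ depends on no $U_a$ with $|a|>k$,
\begin{equation}
\Lambda(g)=0\quad\Longrightarrow\quad R_eg=0 .
\label{eq:box}
\end{equation}

\emph{iv) Independent copies are not orthogonal.} Let $Y,Y'$ be independent copies of a bounded random vector in $L^2[0,1]$. If $\langle Y,Y'\rangle=0$ almost surely, then $Y=0$ almost surely. Indeed, $\E\langle Y,Y'\rangle^2$ is the squared Hilbert--Schmidt norm of the operator $\E[Y\otimes Y]$, whose trace is $\E\|Y\|^2$.

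\section{Shore--Johnson axioms and the growth of state spaces}

Fix any entropy~\eqref{eq:uffink} and use it in the MEP on every $\Omega_I$. By data on $J$ we mean satisfiable linear constraints on the distribution of $X_J$. Permutation invariance is built into the definition of a many-body system. We formulate the other requirements as follows.

\begin{enumerate}[label={\bf C\arabic*}]
\item \emph{Consistent maximality:} In the absence of data, the MEP distribution on $\Omega_J$ restricts to the MEP distribution on $\Omega_I$ for every $I\subset J$.
\item \emph{Conditional system independence:} Suppose that the data concern only $J$ and fix the state of $I\cap J$. Then the MEP distribution on $\Omega_{I\cup J}$ restricts to the MEP distribution on $\Omega_I$ obtained from that state alone.
\end{enumerate}

For disjoint $I$ and $J$, axiom {\bf C2} is the marginal consistency of Ref.~\cite{jk26}, with data on one side only. The general case is our way of combining this with subset independence: the same rule must hold inside the subset of states in which some particles have a known state.

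\medskip
\noindent{\bf Proposition.} \emph{For every $q$ and $f$, axiom {\bf C1} holds if and only if the uniform distributions form a consistent law. Axioms {\bf C1} and {\bf C2} hold if and only if this law is also Markov.}

\medskip
\noindent{\bf Proof:} Averaging two unequal probabilities strictly increases~\eqref{eq:uffink}. Without data the MEP distribution is therefore uniform, which proves the first claim.

With data on $J$, the MEP distribution is uniform on each fiber of $\Omega_{I\cup J}\to\Omega_J$. Its $I$-marginal is thus a mixture of the conditional laws of $X_I$ given $X_J=y$ under the uniform distribution. Each of these conditional laws occurs alone, for the data $X_J=y$. Under {\bf C1}, the MEP distribution on $\Omega_I$ given the state of $I\cap J$ is the conditional law of $X_I$ given $X_{I\cap J}$. So {\bf C2} says that the two conditional laws coincide. \qed

\medskip
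Equivalently, the two axioms say that any two states of $I$ and $J$ that agree on $I\cap J$ have the same number of common extensions to $I\cup J$, a number depending only on $I$ and $J$.

Colorings of the $k$-element subsets with $d$ colors have this property, and $W(N)=d^{\binom Nk}$. So does the product of these systems over all $k$, for which $\log W(N)$ outgrows every power. Another example is a $\mathbb Z_d$ gauge field $g_{ij}=-g_{ji}$, taken modulo $g_{ij}\mapsto g_{ij}+h_i-h_j$. Its states are fluxes through triangles, constrained on every tetrahedron, and $W(N)=d^{\binom{N-1}2}$ for $N\ge1$. Thus the growth exponent need not equal the order of the observable interactions.

\begin{theorem}\label{th:main}
Let a many-body system satisfy {\bf C1} and {\bf C2}. Then either $W\equiv1$, or $N^{-j}\log W(N)\to\infty$ for every $j$, or there are integers $k\ge1$ and $d\ge2$ such that
\begin{equation}
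\log W(N)\ =\ \binom Nk\log d+O(N^{k-1}\log N).
\label{eq:main}
\end{equation}
All three alternatives, and all pairs $(k,d)$, occur.
\end{theorem}

The integrality of $k$ does not require equally likely states. Let $h(N)$ denote the Shannon entropy of $X_{[N]}$.

\begin{theorem}\label{th:markov}
For every Markov law on a many-body system, either $W\equiv1$, or $N^{-j}h(N)\to\infty$ for every $j$, or there are an integer $k\ge1$ and a number $c>0$ such that $\log W(N)=O(N^k)$ and
\begin{equation}
h(N)\ =\ c\binom Nk+O(N^{k-1}\log N).
\label{eq:markov}
\end{equation}
\end{theorem}

The exponent $k$ will be the degree of $\cX$. The difficulty is that $U_e$ is a continuous variable, and ever larger subsystems might reveal ever more of it. We show that for $|e|=k$ they reveal only finitely many alternatives. The argument borrows the idea of relatively compact extensions from ergodic theory~\cite{furstenberg}.

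In the next two lemmas $\cX$ is admissible of degree at most $k$, where $1\le k<\infty$. As before, $e=[k]$ and $O=[2k]$.

\begin{lemma}\label{lem:resample}
The operator $R_e$ maps every $V_K$ into itself.
\end{lemma}

\noindent{\bf Proof of Lemma 1:} If $K\not\supset e$ there is nothing to prove. Otherwise we may relabel the particles outside $e$ so that $K\cap O=e$. Let $\mathcal D$ be generated by all $\cX_J$ with $J\not\supset e$. For $g\in V_K$ put
\begin{equation*}
g_0=\E[g\,|\,\mathcal D],\qquad g_1=g-g_0 .
\end{equation*}
Permutations fixing $K$ pointwise preserve $g$ and $\mathcal D$, and hence $g_0$. By \emph{i)}, both $g_0$ and $g_1$ lie in $V_K$.

Every $g_1^\omega$ with $\omega\ne\emptyset$ is $\mathcal D$-measurable, whereas $g_1$ is orthogonal to $L^2(\mathcal D)$. So $\Lambda(g_1)=0$, and~\eqref{eq:box} gives $R_eg_1=0$. Since $g_0$ does not depend on $U_e$, we obtain $R_eg=g_0\in V_K$. \qed

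\medskip
Write $u=U_e$ and $v=(U_a)_{a\subsetneq e}$, and let $z$ collect all other variables. Define
\begin{equation*}
\kappa_v(u,u')\ =\ \PP_z\big[X_O(u,v,z)=X_O(u',v,z)\big].
\end{equation*}
This is the probability that adding $k$ fresh particles to $e$ fails to tell $u$ from $u'$. For fixed $v$, the condition $\kappa_v(u,u')=1$ is an equivalence relation on $[0,1]$, and $\kappa_v$ is constant on each pair of its \emph{classes}.

\begin{lemma}\label{lem:finite}
There is $\lambda>0$ with the following properties for almost every $v$.
\begin{enumerate}[label=\alph*)]
\item Up to a null set, $[0,1]$ is the union of $\rho(v)\le1/\lambda$ classes of positive measure.
\item Every function in every $V_K$ depends on $u$, almost everywhere, only through its class.
\item Between two distinct such classes, $\kappa_v\le1-\lambda$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma 2:} Let $A_v$ be the operator on $L^2[0,1]$ with kernel $\kappa_v$. If $\chi_s$ are the indicators of the atoms of $\cX_O$, then
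\begin{equation}
A_v\ =\ \sum_s\E_z\big[\chi_s(\cdot,v,z)\otimes\chi_s(\cdot,v,z)\big].
\label{eq:A}
\end{equation}
Hence $A_v$ is positive semidefinite and has trace $1$. Let $A$ act on functions of $(u,v,z)$ by applying $A_v$ in the variable $u$. This operator is self-adjoint and commutes with relabelings of the particles outside $e$.

First, $A$ preserves $V_K$ for every $K\supset e$. Take copies $\tilde\chi_s$ of the $\chi_s$ in which $O\setminus e$ is moved outside $K$. Then, for $g\in V_K$,
\begin{equation*}
Ag\ =\ \sum_s\E_K\big[\tilde\chi_s\,R_e(\tilde\chi_sg)\big].
\end{equation*}
The right-hand side lies in $V_K$ by Lemma~\ref{lem:resample} and \emph{i)}.

Second, $A$ is positive definite on $V_O$. If $g\in V_O$ and $\langle g,Ag\rangle=0$, then~\eqref{eq:A} shows that $g(\cdot,v,z)$ is orthogonal to every $\chi_s(\cdot,v,z')$, for almost all $v,z,z'$. As $g$ is a linear combination of the $\chi_s$, the vectors $g(\cdot,v,z)$ and $g(\cdot,v,z')$ are orthogonal as well. By \emph{iv)}, $g=0$. Let $\lambda>0$ be the least eigenvalue of $A$ on the finite-dimensional space $V_O$.

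Third, every eigenvalue of $A$ on any $V_K$, $K\supset e$, already occurs on $V_O$. We may assume $K\cap O=e$. Let $Ag=\theta g$ with $0\ne g\in V_K$, and put
\begin{equation*}
\Phi\ =\ \E_O\prod_{\omega\subset e}g^\omega\ \in\ V_O .
\end{equation*}
The factors with $\omega\neq\emptyset$ do not involve $u$, and $\E_O$ integrates neither $u$ nor $v$. Therefore $A\Phi=\theta\Phi$.

It remains to check that $\Phi\ne0$. Let $\tilde g$ be the copy of $g$ with $K\setminus e$ moved outside $K\cup O$. Conditional independence given $\cU_O$ yields $\|\Phi\|^2=\Lambda(g\tilde g)$. If this vanished, then $R_e(g\tilde g)=0$ by~\eqref{eq:box}. That is, $g(\cdot,v,z)$ and $g(\cdot,v,z')$ would be almost surely orthogonal, contrary to \emph{iv)}. Hence $\theta\ge\lambda$.

Fourth, let $\mathcal H_v$ be the span of the eigenvectors of $A_v$ with eigenvalues at least $\lambda$. Since the trace is $1$, we have $\dim\mathcal H_v\le1/\lambda$. Expanding in eigenfunctions of $A$ and using the third step, we find
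\begin{equation}
g(\cdot,v,z)\in\mathcal H_v\quad\text{for almost all }(v,z)
\label{eq:inH}
\end{equation}
for every $g\in V_K$ and every $K\supset e$.

Take disjoint $k$-element sets $B_1,B_2,\dots$ outside $e$. For typical $(v,z)$, partition the values of $u$ according to the states $X_{e\cup B_1},\dots,X_{e\cup B_m}$. By~\eqref{eq:inH}, the indicators of the cells lie in $\mathcal H_v$, so at most $1/\lambda$ cells have positive measure. These partitions are refined as $m$ grows, and hence they stabilize modulo null sets.

The sets $B_j$ provide independent trials, each of which separates $u$ from $u'$ with probability $1-\kappa_v(u,u')$. By Fubini's theorem, the limiting cells are therefore the classes, modulo null sets. This proves a) and shows that the class indicators lie in $\mathcal H_v$.

Conversely, $\mathcal H_v$ lies in the range of $A_v$, which consists of functions constant on classes. Together with~\eqref{eq:inH}, this gives b).

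Finally, let $C,C'$ be distinct classes with measures $p,p'>0$, and put $\psi=1_C/p-1_{C'}/p'\in\mathcal H_v$. Then
\begin{equation*}
2-2\kappa_v(C,C')=\langle\psi,A_v\psi\rangle\ge\lambda\Big(\frac1p+\frac1{p'}\Big)\ge2\lambda ,
\end{equation*}
which is c). \qed

\medskip
By symmetry, both lemmas apply to every $k$-element set $e$. We write $v_e=(U_a)_{a\subsetneq e}$ and denote the class of $U_e$ by $T_e$.

\medskip
\noindent{\bf Proof of Theorem 2:} By \emph{ii)}, the states generate an admissible $\cX$. Let $k$ be its degree. If $k=0$, then $W\equiv1$.

For disjoint sets $e$ and $B$ of sizes $j$ and $b$, let $c_j(b)$ be the conditional entropy of $X_{e\cup B}$ given all variables except $U_e$. Fix $B\subset[N]$, and condition on everything except the $U_e$ with $e\subset[N]\setminus B$ and $|e|=j$. Each $X_{e\cup B}$ involves only one of the remaining variables, so these states become independent. Therefore
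\begin{equation}
h(N)\ \ge\ \binom{N-b}{j}\,c_j(b).
\label{eq:lower}
\end{equation}
If $k=\infty$, there are arbitrarily large $j$ with $c_j(b)>0$ for some $b$. This gives the second alternative.

Now let $1\le k<\infty$. Put $\cL=\sigma(U_a:|a|<k)$ and $\cX'=\cX\cap\cL$. The $\sigma$-field $\cX'$ is admissible of degree at most $k-1$. We mark its atoms and their number by a prime.

On $V_{[N]}$, conditional expectation given $\cL$ is the product of the $R_e$ with $e\subset[N]$ and $|e|=k$. By Lemma~\ref{lem:resample}, the conditional law of $X_{[N]}$ given $\cL$ is therefore a function of $X'_{[N]}$.

Given $\cL$, the classes $T_e$ are independent. They also determine $X_{[N]}$. Indeed, averaging $U_e$ over its class fixes every function in $V_{[N]}$ by Lemma~\ref{lem:finite}, and hence so does the product of these averagings. Thus the conditional law of $X_{[N]}$ is supported on at most $\prod_e\rho(v_e)$ states, and
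\begin{equation*}
\log W(N)\ \le\ \log W'(N)+\binom Nk\log\frac1\lambda .
\end{equation*}
This argument uses only admissibility. Induction on the degree gives $\log W'(N)=O(N^{k-1})$ and $\log W(N)=O(N^k)$.

Let $c$ be the conditional entropy of $T_e$ given $v_e$. It is positive because the degree is exactly $k$. The chain rule gives
\begin{equation*}
h(N)\ \le\ \log W'(N)+c\binom Nk .
\end{equation*}

For the matching lower bound choose $m=O(\log N)$ with
\begin{equation}
\lambda^{-2}(1-\lambda)^m\ \le\ \tfrac12N^{-k},
\label{eq:m}
\end{equation}
and let $B$ consist of $m$ disjoint $k$-element sets, so that $b=km$. Given $v_e$, the state $X_{e\cup B}$ takes different values on all classes, except for a set of $z$ whose probability is at most the left-hand side of~\eqref{eq:m}. This follows from parts a) and c) of Lemma~\ref{lem:finite}. Hence $c_k(b)\ge(1-N^{-k})c$, and~\eqref{eq:lower} yields~\eqref{eq:markov}. \qed

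\medskip
\noindent{\bf Proof of Theorem 1:} The examples were given above. By the Proposition, Theorem~\ref{th:markov} applies with $h=\log W$. It remains to show that $c$ is the logarithm of an integer. We prove that $\log\rho(v)=c$ almost everywhere. Put
\begin{equation*}
Z_N\ =\ \sum_{e\subset[N],\,|e|=k}\log\rho(v_e).
\end{equation*}

First, take $B$ as after~\eqref{eq:m}, but outside $[N]$, and condition on all $v_e$ with $e\subset[N]$. With probability at least $1/2$, the states $X_{e\cup B}$ separate all classes for all these $e$ simultaneously. Different choices of the $T_e$ then give different states of $[N]\cup B$, each with positive conditional probability. So $Z_N\le\log W(N+b)$ almost surely.

Second, let $G\in\cL$ be an event with $\PP(G)\ge\exp(-CN^{k-1})$, where $C$ is fixed. Given $G$, no state has probability above $1/(W(N)\PP(G))$. The entropy of $X_{[N]}$ given $G$ is thus at least $\log W(N)-CN^{k-1}$. By the preceding proof it is at most $\log W'(N)+\E[Z_N\,|\,G]$. Combining these bounds with the first step and~\eqref{eq:markov}, we get
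\begin{equation}
\E[Z_N\,|\,G]\ =\ c\binom Nk+o(N^k).
\label{eq:tilt}
\end{equation}

Third, take $k$ disjoint blocks of $n$ particles. For every nonempty proper subset $S\subset[k]$ fix a set $Q_S\subset[0,1]$ of positive measure. Let $G$ be the event that $U_a\in Q_S$ whenever $a$ consists of one particle from each block in $S$. Then $\PP(G)=\exp(-O(n^{k-1}))$, so~\eqref{eq:tilt} applies to every union of blocks.

Inclusion and exclusion over these unions isolates the $n^k$ sets $e$ that meet all the blocks. Dividing by $n^k$ and letting $n\to\infty$, we find that the mean of $\log\rho$ over the box $\prod_SQ_S$ equals $c$. Since the box is arbitrary, $\log\rho=c$ almost everywhere. Thus $d=\rho$ is an integer, and $d\ge2$ because $c>0$. \qed

\medskip
Neither the conditioning in {\bf C2} nor the finiteness of the state spaces can simply be dropped.

For the former, give each particle of $I$ a string of $m(|I|)$ bits, where $m$ is nondecreasing, and let restriction truncate the strings. Then {\bf C1} holds and disjoint subsystems are independent. Yet $\log W(N)=Nm(N)\log2$ can have any exponent $\gamma\ge1$.

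For the latter, give each particle independent uniform labels in $[j^2]$, one for each $j\ge2$, and record only which labels coincide. The symmetry of the labels makes this law Markov. Its state spaces are countable because $\sum_jj^{-2}<\infty$. The $j$th label contributes entropy between $(N-j^2)\log j^2$ and $N\log j^2$, and also at most $O(N^2j^{-2}\log j)$. Splitting the sum at $j=\sqrt N$ shows that $h(N)$ is of order $N^{3/2}\log N$.

\section{Consequences for the Uffink class}

Theorem~\ref{th:main} bears on both parameters in~\eqref{eq:uffink}. The function $f$ enters through extensivity, and the order $q$ enters when entropy is defined by counting.

Distribute $N$ particles among boxes with occupation numbers $n_1,\dots,n_m$, and extend given states of the boxes to a state of the whole. Under {\bf C1} and {\bf C2} the number of ways is
\begin{equation*}
M(n_1,\dots,n_m)\ =\ \frac{N!\,W(N)}{\prod_in_i!\,W(n_i)}\,,
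\end{equation*}
whatever the given states are. These multiplicities obey the counting form of the SK chain rule exactly. If $n_i=\sum_jn_{ij}$, then
\begin{equation*}
M\big((n_{ij})_{i,j}\big)\ =\ M\big((n_i)_i\big)\prod_iM\big((n_{ij})_j\big).
\end{equation*}

\begin{corollary}
Assume {\bf C1} and {\bf C2}, that $W\not\equiv1$, and that $\log W(N)$ is bounded by a power of $N$. Let $k$ and $d$ be the integers in~\eqref{eq:main}.
\begin{enumerate}[label=\alph*)]
\item If $f$ is continuous and strictly increasing, and $f(W(N))/N\to s\in(0,\infty)$, then, as $x,y\to\infty$,
\begin{align*}
f(x)\ &\sim\ s\Big(\frac{k!\,\log x}{\log d}\Big)^{1/k},\\
x\otimes_fy\ &\sim\ (x^k+y^k)^{1/k}.
\end{align*}
\item If $n_i/N\to p_i$, then
\begin{equation*}
\frac{\log M}{N^k}\ \to\
\begin{cases}
-\sum_ip_i\log p_i\,,&k=1,\\[1mm]
\frac{\log d}{k!}\big(1-\sum_ip_i^k\big),&k\ge2.
\end{cases}
\end{equation*}
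\end{enumerate}
\end{corollary}

\noindent{\bf Proof:} For a), enclose $x$ between consecutive values of $W$ and use monotonicity and~\eqref{eq:main}. It follows that $\log f^{-1}(x)$ is asymptotically proportional to $x^k$, which gives the formula for $\otimes_f$. Part b) follows from~\eqref{eq:main} and Stirling's formula. \qed

\medskip
For these systems, an extensive entropy scales like the entropy $S_\delta$ of Ref.~\cite{cirto} with $1/\delta$ an integer. The counting entropy is proportional to the THC entropy of order $q=k$, and every positive integer order occurs. This restricts the order obtained by counting. It does not restrict the order used in the MEP, on which {\bf C1} and {\bf C2} do not depend.

\section{Relaxing system independence}

Rankings satisfy {\bf C1} but not {\bf C2}, so we now keep {\bf C1} alone. The example with bit strings shows that some other restriction is then necessary. We say that a system has \emph{order} $r$ if every state is determined by its restrictions to at most $r$ particles. Clearly $\log W(N)=O(N^r)$ in that case.

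\begin{theorem}\label{th:weak}
Let a many-body system of finite order $r$ satisfy {\bf C1}.
\begin{enumerate}[label=\alph*)]
\item Either $W(N+1)/W(N)$ agrees with a polynomial for large $N$, or $\liminf N^{-2}\log W(N)>0$.
\item If $r\le3$, then either $\log W(N)\le N^{2+o(1)}$, or $\liminf N^{-3}\log W(N)>0$.
\end{enumerate}
\end{theorem}

If the polynomial in a) is constant, then $W(N)$ is eventually proportional to $d^N$ for an integer $d\ge1$. If it has degree $a\ge1$, then $\log W(N)=aN\log N+O(N)$. At any finite order this excludes unbounded sub-exponential growth, non-integer exponents below $2$, and the growth $\log W(N)\sim\frac12N\log N$ of the pairing model~\cite{jensen}. For $r\le3$ and unbounded $W$, the ratio $\log\log W(N)/\log N$ converges to $1$, $2$ or $3$.

Part a) reduces to the known dichotomy between polynomial and exponential growth for hereditary classes of ordered structures~\cite{bbm,oudrar}. We include the short argument.

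\medskip
\noindent{\bf Proof of Theorem 3a):} We may assume $r\ge2$. Apply Ramsey's theorem to the restrictions of an infinite compatible family of states to at most $r$ particles. This gives states $y_n\in\Omega_{[n]}$ with $\alpha^*y_n=y_m$ for every increasing injection $\alpha:[m]\to[n]$.

Let $\Gamma_n$ be the set of extensions of $y_n$ to $\{0\}\cup[n]$. By {\bf C1} all states have equally many extensions, so $|\Gamma_n|=W(n+1)/W(n)$. An element of $\Gamma_n$ is determined by a coloring of the sets $a\subset[n]$ with $|a|<r$. The color of $a$ is the state of $\{0\}\cup a$, relabeled in increasing order. Deleting a point of $[n]$ maps $\Gamma_n$ into $\Gamma_{n-1}$.

Call $i$ a \emph{break} of a coloring if $a\cup\{i\}$ and $a\cup\{i+1\}$ have different colors for some set $a$ avoiding $i$ and $i+1$. Such a \emph{witness} $a$ has at most $r-2$ points.

Suppose first that the number of breaks is unbounded over all the colorings. Choose a witness for each break. Discarding every second break makes the pairs $\{i,i+1\}$ disjoint. Each witness meets at most $r-2$ pairs. By Tur\'an's theorem we can keep a fraction at least $1/(2r)$ of the remaining breaks so that no kept witness meets a kept pair.

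Given $n$, take $m=\lfloor n/r\rfloor$ such breaks in a sufficiently large coloring. Retain their witnesses, one point of each pair, and enough fixed points outside the pairs to reach $n$ points. The $2^m$ choices give distinct elements of $\Gamma_n$. Summing $\log|\Gamma_n|\ge\lfloor n/r\rfloor\log2$ gives the second alternative.

Suppose now that the number of breaks is bounded. The breaks cut $[n]$ into boundedly many intervals. The color of a set depends only on how many points it has in each interval, because shifting a point to an adjacent free place within its interval preserves the color.

Let the \emph{shape} of a coloring record the interval lengths, truncated at $r$, and the color of each possible vector of counts. There are finitely many shapes. A coloring is determined by its shape and the excess lengths of its intervals of length at least $r$. Deleting a point from an interval longer than $r$ preserves the breaks and the shape. For each shape the vectors of excess lengths therefore form a downward closed set of nonnegative integer vectors. The number of these vectors with a given sum is the Hilbert function of a quotient by a monomial ideal, and is eventually polynomial. Hence so is $|\Gamma_n|$. \qed

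\medskip
For part b) we use Nikiforov's theorem~\cite{nikiforov} in the following form. For all $t\ge2$ and $\delta>0$ there is $C$ such that every graph on $\nu\ge\exp(Cn)$ vertices with at least $\delta\nu^t$ cliques of size $t$ contains a complete $t$-partite subgraph with $n$ vertices in each part.

\medskip
\noindent{\bf Proof of Theorem 3b):} The function $h=\log W$ is nondecreasing. Assume $\liminf h(N)/N^3=0$. We identify a state with the list of its restrictions to at most three particles.

First, particles can be duplicated. Given a state of a disjoint union $K\cup J$ and any $D$, there is a state of $K\cup J_1\cup\dots\cup J_D$ that restricts to a copy of it on each $K\cup J_i$. Indeed, by~\eqref{eq:ah} these $D$ events are conditionally independent given $(U_a)_{a\subset K}$, now including $U_\emptyset$. They have a common conditional probability $p$ with $\E p>0$, and so $\E p^D>0$.

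Second, fix $t=3L$ with an integer $L\ge2$. We construct a finite set $B$, disjoint from $[t]$, and a state $y$ of $B\cup[t]$ with the following property. For every triple $\tau\subset[t]$, a state of $B\cup\tau$ that agrees with $y$ on $B\cup a$ for all pairs $a\subset\tau$ also agrees with $y$ on $\tau$.

Start with $B=\emptyset$ and any $y$. We rule out the finitely many pairs $(\tau,\sigma)$, with $\sigma\in\Omega_\tau$ different from $y|_\tau$, one at a time. Put $J=[t]\setminus\tau$ and $K=B\cup J$. By our assumption there is $D$ with
\begin{equation*}
W(|K|+3D)\ <\ 2^{D^3}.
\end{equation*}
Replace the three particles of $\tau$, in turn, by $D$ duplicates each. Every one of the $D^3$ transversal triples then carries, together with $K$, a copy of $y$.

Changing the entries of some of these triples to $\sigma$ produces $2^{D^3}$ lists, and not all of them are states. A minimal set of changes that gives a non-state provides a state $y'$ and an unchanged triple $\tau'$ whose entry in $y'$ cannot be changed to $\sigma$. Extend $y'$ by one duplicate $J'$ of $J$. Let $\tau'\cup J'$ be the new set $[t]$, and put all other particles into $B$. Now $\sigma$ is ruled out. The new state restricts to a copy of $y$ on the old $B$ together with $\tau'\cup J'$, so the earlier exclusions persist. This completes the construction.

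Third, take $B$ and $t$ blocks of $\nu$ further particles in a uniformly random state. Join a particle of block $i$ to a particle of block $j\ne i$ if, together with $B$, they carry a copy of $y|_{B\cup\{i,j\}}$. Each transversal $t$-tuple is a clique with probability at least $\delta=1/W(b+t)$, where $b=|B|$. So with probability at least $\delta/2$ there are at least $\delta\nu^t/2$ cliques.

By Nikiforov's theorem, for a suitable $\nu=\exp(O(n))$ the graph then contains a complete $t$-partite subgraph with parts of size $n$. Its parts necessarily lie one in each block. By symmetry and the union bound, prescribed $n$-element subsets of the blocks form such a subgraph with probability at least
\begin{equation*}
\tfrac12\delta\,\nu^{-tn}\ \ge\ \exp(-C_Ln^2),
\end{equation*}
where $C_L$ does not depend on $n$.

On this event, every triple meeting three of the subsets has a prescribed state. The state of the $b+tn$ particles is therefore determined by its restrictions to $B$ together with two subsets at a time. All states are equally likely, so
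\begin{equation*}
h(b+tn)-C_Ln^2\ \le\ \binom t2\,h(b+2n).
\end{equation*}
For $n\ge b$ this gives $h(3Ln)\le C_Ln^2+9L^2h(3n)$. Iteration and monotonicity yield $h(N)=O(N^{2+\log9/\log L})$. As $L$ is arbitrary, $h(N)\le N^{2+o(1)}$. \qed

\section{Conclusions}

We have applied the Shore--Johnson requirements to state spaces. For interchangeable particles with finitely many joint states, conditional system independence leaves only the growth laws~\eqref{eq:main}, apart from the trivial system and systems whose $\log W(N)$ outgrows all powers. In the range~\eqref{eq:main}, one integer $k$ fixes both the asymptotic Kolmogorov--Nagumo arithmetic of an extensive entropy and the order of the entropy obtained by counting. For equally likely states in particular, a finite non-integer exponent certifies that one of the assumptions fails. The particles may fail to be interchangeable, as on a lattice. Inference on the whole may disagree with inference on a part. Or overlapping subsystems may share information that the state of their overlap does not record.

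Two questions remain open. We have determined $\log W(N)$ only up to $O(N^{k-1}\log N)$, and we do not know whether it must eventually equal a polynomial, as it does in our examples of finite degree. Also, under {\bf C1} alone we have not excluded non-integer exponents above $2$ for systems of order $r\ge4$.

\begin{thebibliography}{99}
\bibitem{shannon} C.~E.~Shannon, Bell Syst. Tech. J. {\bf 27}, 379 (1948).
\bibitem{khinchin} A.~I.~Khinchin, \emph{Mathematical Foundations of Information Theory} (Dover, New York, 1957).
\bibitem{jaynes} E.~T.~Jaynes, Phys. Rev. {\bf 106}, 620 (1957).
\bibitem{shore} J.~E.~Shore and R.~W.~Johnson, IEEE Trans. Inf. Theory {\bf 26}, 26 (1980).
\bibitem{jk20} P.~Jizba and J.~Korbel, Phys. Rev. E {\bf 101}, 042126 (2020); arXiv:1909.12677.
\bibitem{uffink} J.~Uffink, Stud. Hist. Philos. Mod. Phys. {\bf 26}, 223 (1995).
\bibitem{hanel} R.~Hanel and S.~Thurner, Europhys. Lett. {\bf 96}, 50003 (2011).
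\bibitem{kht} J.~Korbel, R.~Hanel and S.~Thurner, New J. Phys. {\bf 20}, 093007 (2018).
\bibitem{jensen} H.~J.~Jensen, R.~H.~Pazuki, G.~Pruessner and P.~Tempesta, J. Phys. A {\bf 51}, 375002 (2018).
\bibitem{jk19} P.~Jizba and J.~Korbel, Phys. Rev. Lett. {\bf 122}, 120601 (2019).
\bibitem{jk26} P.~Jizba and J.~Korbel, \emph{System independence and non-product models in maximum-entropy inference}, arXiv:2612.12117.
\bibitem{hatami} H.~Hatami and S.~Norine, Combin. Probab. Comput. {\bf 22}, 517 (2013).
\bibitem{afp} N.~Ackerman, C.~Freer and R.~Patel, \emph{The entropy function of an invariant measure}, in Proceedings of the 14th and 15th Asian Logic Conferences (World Scientific, 2019).
\bibitem{cefn} T.~Church, J.~S.~Ellenberg, B.~Farb and R.~Nagpal, Geom. Topol. {\bf 18}, 2951 (2014).
\bibitem{vigneaux} J.~P.~Vigneaux, IEEE Trans. Inf. Theory {\bf 65}, 5674 (2019); \emph{A homological characterization of generalized multinomial coefficients related to the entropic chain rule}, arXiv:2003.02021.
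\bibitem{kallenberg} O.~Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles} (Springer, New York, 2005).
\bibitem{gowers} W.~T.~Gowers, Ann. Math. {\bf 166}, 897 (2007).
\bibitem{furstenberg} H.~Furstenberg, J. Analyse Math. {\bf 31}, 204 (1977).
\bibitem{cirto} C.~Tsallis and L.~J.~L.~Cirto, Eur. Phys. J. C {\bf 73}, 2487 (2013).
\bibitem{bbm} J.~Balogh, B.~Bollob\'as and R.~Morris, \emph{Hereditary properties of ordered graphs}, in Topics in Discrete Mathematics (Springer, Berlin, 2006), p.~179.
\bibitem{oudrar} D.~Oudrar and M.~Pouzet, \emph{Ordered structures with no finite monomorphic decomposition. Application to the profile of hereditary classes}, preprint.
\bibitem{nikiforov} V.~Nikiforov, Bull. London Math. Soc. {\bf 40}, 23 (2008).
\end{thebibliography}

\end{document}
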